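# INCREASING STEP SIZES ARE OPTIMAL FOR INCREMENTAL AND BROADCAST FIXED POINT METHODS WITH SMOOTH NONCONVEX OBJECTIVES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider users who seek a stationary point of the sum of their private nonconvex functions over the intersection of the bounded fixed point sets of their private firmly nonexpansive mappings. The convergence theorem for Iiduka's incremental and broadcast algorithms for this problem is conditional on the ratio $\|x_{n+1}-x_n\|/\lambda_n$ tending to zero, where $\lambda_n$ is the step size. We determine how small this ratio can be made, assuming Lipschitz gradients, a constant relaxation parameter, and steepest descent directions. If the harmonic step sizes are run *backwards*, one of the first $M$ iterates makes the ratio, the stationarity gap, and the fixed point residuals $O(1/\sqrt{\log M})$. This holds in any Hilbert space and needs no error bound. No step sizes in $[0,1]$ improve the worst-case order of the gap, even in $\mathbb R^5$. With nonincreasing step sizes, the gap can stay bounded away from zero forever in infinite dimensions. We also find the leading constant of the complexity among all randomized first-order methods in infinite dimensions: making the normalized ratio at most $\epsilon$ with a step size at most $\delta\le\epsilon$ takes $\delta^{-1}\exp((4+o(1))L\Delta/\epsilon^2)$ rounds. Here $L$ is the smoothness constant and $\Delta$ bounds the oscillation of the objective; $\Delta$ is assumed smaller than the product of the gradient and diameter bounds.

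**Key words:** *nonmonotone variational inequality, fixed point set, incremental method, broadcast method, increasing step size, oracle complexity*

**Mathematics Subject Classification:** *47H09, 65K05, 90C26, 90C60*

## 1 Introduction

### 1.1 Background

A constraint set with no computable projection can often be written as the fixed point set of a computable nonexpansive mapping. The hybrid steepest descent method [17] minimizes a strongly convex function over such a set by alternating the mapping with gradient steps of diminishing size.

Iiduka studied nonconvex objectives, which arise in power control [6] and bandwidth allocation [7], and proposed incremental and broadcast algorithms that keep each user's data private [8]. With summable step sizes $\lambda_n$, these algorithms converge in $\mathbb R^N$ to a feasible point. The limit is shown to be stationary under the additional condition

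$$\|x_{n+1}-x_n\|=o(\lambda_n).\tag{1.1}$$

The users can monitor the ratio in (1.1), but no rule for making it small is given. On the basis of experiments, [8] recommends slowly diminishing step sizes.

Later complexity results for nonconvex objectives use more structure. Samadi and Yousefian [15] optimize over the solutions of a monotone variational inequality under weak sharpness. Jiang et al. [9], Cao et al. [3], and Merchav and Sabach [12] obtain polynomial bounds without an error bound when the constraint is the solution set of a *minimization* problem. The residuals in [3, 12] are close relatives of the ratio in (1.1). Their analyses use the lower-level objective as a merit function, and a general nonexpansive mapping supplies no such function.

This leaves two questions. Can the users choose step sizes that are guaranteed to make the ratio small? If so, at what cost?

### 1.2 Main problem

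Let $H$ be a real Hilbert space, $I:=\{1,\dots,K\}$, and $f:=\sum_{i\in I}f^{(i)}$. A mapping $T$ is *firmly nonexpansive* if $\|Tx-Ty\|^2\le\langle Tx-Ty,x-y\rangle$ for all $x,y$. We write $P_Y$ for the projection onto a closed convex set $Y$.

**Assumption 1.1.** There are $D,G,L,\Delta>0$ and a closed convex set $X$ of diameter at most $D$ such that the following hold.

(A1) User $i$ can project onto a nonempty closed convex set $X^{(i)}\subset X$.

(A2) User $i$ has a firmly nonexpansive $T^{(i)}\colon H\to H$ with $\mathrm{Fix}(T^{(i)})\subset X^{(i)}$, and $C:=\bigcap_{i\in I}\mathrm{Fix}(T^{(i)})\ne\emptyset$.

(A3) User $i$ has $f^{(i)}\colon H\to\mathbb R$ with an $L^{(i)}$-Lipschitz gradient. With $G^{(i)}:=\sup_X\|\nabla f^{(i)}\|$, we have $\sum_iL^{(i)}\le L$, $\sum_iG^{(i)}\le G$, and $\sup_Xf-\inf_Xf\le\Delta$.

**Problem 1.1.** Under Assumption 1.1, find $x\in C$ such that $\langle\nabla f(x),p-x\rangle\ge0$ for all $p\in C$.

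We measure accuracy by

$$\mathrm{Feas}(x):=\sum_{i\in I}\|x-T^{(i)}x\|,\qquad \mathrm{Gap}(x):=\sup_{p\in C}\langle\nabla f(x),x-p\rangle .$$

A point solves Problem 1.1 if and only if $\mathrm{Feas}(x)=0$ and $\mathrm{Gap}(x)\le0$.

### 1.3 Main objective and contributions of the paper

Our objective is to answer both questions under Assumption 1.1. We study the algorithms of [8] with a constant relaxation parameter and without the conjugate gradient term.

Section 2 shows that *increasing* step sizes proportional to $1/(M-n)$ produce an iterate at which the ratio and the gap are $O(1/\sqrt{\log M})$, independently of the dimension.

Section 3 determines the complexity of making the ratio small, including the leading constant in the exponent. The lower bound covers all randomized first-order methods in infinite dimensions, and deterministic ones in sufficiently large finite dimensions. Thus the polynomial bounds known for lower-level minimization have no counterpart for this residual when the mapping is general.

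Section 4 shows that, for these algorithms, no step sizes in $[0,1]$ improve the worst-case order of the gap. It also shows that nonincreasing step sizes admit no dimension-free guarantee at all.

The positive results concern a selected iterate rather than the whole sequence. The lower bound of Section 3 concerns the ratio, and does not exclude methods of another kind that reduce the gap faster. Section 5 gives our conclusions.

## 2 Distributed Methods with Increasing Step Sizes and Their Convergence Analysis

Fix $\alpha\in[0,1)$ and put $\rho:=1-\alpha$. Given a step size $\lambda\in[0,1]$ and an input $\xi^{(i)}$, user $i$ computes

$$y^{(i)}:=T^{(i)}\big(\xi^{(i)}-\lambda\nabla f^{(i)}(\xi^{(i)})\big),\quad z^{(i)}:=\alpha\xi^{(i)}+\rho y^{(i)},\quad x^{(i)}:=P_{X^{(i)}}z^{(i)}.$$

Both algorithms start at an arbitrary $x_0\in X$ and iterate $x_{n+1}:=S_{\lambda_n}x_n$, where $S_\lambda\colon X\to X$ is defined as follows.

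**Algorithm 2.1** (Incremental algorithm [8])**.** User 1 takes $\xi^{(1)}:=x$, user $i+1$ takes $\xi^{(i+1)}:=x^{(i)}$, and $S_\lambda x:=x^{(K)}$. For this algorithm, put $\omega:=\rho$.

**Algorithm 2.2** (Broadcast algorithm [8])**.** Every user takes $\xi^{(i)}:=x$, and $S_\lambda x:=K^{-1}\sum_ix^{(i)}$. For this algorithm, put $\omega:=\rho/K$.

The normalized form of the ratio in (1.1) is

$$R(x,\lambda):=\frac{\|x-S_\lambda x\|}{\omega\lambda}\qquad(\lambda>0).$$

In this section, constants in $O(\cdot)$ depend only on $K,\alpha,D,G,L$. Note that the oscillation of $f$ on $X$ never exceeds $GD$.

**Theorem 2.1.** *Suppose that Assumption 1.1 holds and that $M$ exceeds a constant depending only on $K,\alpha,D,G,L$. Put $m:=\lceil M^{1/6}\rceil$ and run either algorithm with*

$$\lambda_n:=\frac1{4L\omega(M-n)}\qquad(0\le n\le M-m).$$

*Let $n_*$ minimize $R(x_n,\lambda_n)$ subject to $m\le M-n\le M^{1/3}$. Then:*

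(a) $R(x_{n_*},\lambda_{n_*})=O(1/\sqrt{\log M})$.

(b) $\mathrm{Gap}(x_{n_*})\le O(1/\sqrt{\log M})$ *and* $\mathrm{Feas}(x_{n_*})=O(M^{-1/12})$.

User $K$ in Algorithm 2.1, and every user in Algorithm 2.2, can identify $n_*$. Concatenating runs in which $M$ doubles gives one sequence $\lambda_n\to0$ that does not depend on a horizon. Condition (1.1) then holds along the selected indices. By Item (b), every strong cluster point of the selected iterates solves Problem 1.1, and such points exist when $H=\mathbb R^N$.

The following formal computation motivates the rule. If $A$ is monotone and $\dot x=-\nabla f(x)-e^{-\kappa t}A(x)$, differentiation gives

$$\frac{d}{dt}\Big(\frac12\|\dot x\|^2+\kappa f(x)\Big)\le-(\kappa-L)\|\dot x\|^2 .$$

Hence *weakening* the constraint at a rate $\kappa>L$ creates a merit function, even if $A$ has no potential. Time-reversed harmonic coefficients also occur, for a different purpose, in accelerated methods for monotone problems [18].

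### 2.1 Proof of Theorem 2.1

**Lemma 2.2.** *Let $x\in X$, $\lambda\in[0,1]$, $p\in C$, and $e:=\|x-S_\lambda x\|$. Then:*

(a) $\|\xi^{(i)}-x\|$, $\|y^{(i)}-x\|$, *and* $\mathrm{Feas}(x)$ *are* $O(\sqrt{e+\lambda})$.

(b) *If $\lambda>0$, then* $\mathrm{Gap}(x)\le D\,R(x,\lambda)+O(\sqrt{e+\lambda})$.

(c) $ce^2\le\|x-p\|^2-\|S_\lambda x-p\|^2+O(\lambda)$, *where $c>0$ depends only on $K$ and $\alpha$.*

*Proof.* Put $g^{(i)}:=\nabla f^{(i)}(\xi^{(i)})$. Firm nonexpansivity of $T^{(i)}$ and $P_{X^{(i)}}$ gives

$$\begin{aligned}
\|y^{(i)}-p\|^2&\le\|\xi^{(i)}-p\|^2-\|\xi^{(i)}-y^{(i)}\|^2-2\lambda\langle g^{(i)},y^{(i)}-p\rangle,\\
\|x^{(i)}-p\|^2&\le\alpha\|\xi^{(i)}-p\|^2+\rho\|y^{(i)}-p\|^2-\|z^{(i)}-x^{(i)}\|^2 .
\end{aligned}$$

Put $\Sigma:=\sum_i(\|\xi^{(i)}-y^{(i)}\|^2+\|z^{(i)}-x^{(i)}\|^2)$. Telescoping for Algorithm 2.1, or averaging for Algorithm 2.2, yields

$$\omega\Sigma+2\omega\lambda\sum_i\langle g^{(i)},y^{(i)}-p\rangle\le\|x-p\|^2-\|S_\lambda x-p\|^2\le2De.\tag{2.1}$$

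Since $\|y^{(i)}-p\|\le D+G$, we have $\Sigma=O(e+\lambda)$. By the triangle inequality, $\|\xi^{(i)}-x\|$, $\|y^{(i)}-x\|$, and $e$ are at most a constant depending on $K$ times $\sqrt\Sigma$. This proves (c). It also proves (a), because

$$\|x-T^{(i)}x\|\le\|x-y^{(i)}\|+\|\xi^{(i)}-x\|+\lambda G.$$

Finally, the sum over $i$ in (2.1) equals $\langle\nabla f(x),x-p\rangle+O(\sqrt\Sigma)$, which gives (b). □

The next lemma is the discrete form of the merit function.

**Lemma 2.3.** *Let $\kappa\in\{2L,4L\}$, $\nu:=1-L/\kappa$, and $b\in\{0,1/M\}$. Let $m$ be an integer with $\max\{1,1/(\kappa\omega)\}\le m<M$. For $0\le n\le M-m$, put*

$$k_n:=M-n,\qquad\lambda_n:=\frac1{\kappa\omega}\Big(\frac1{k_n}-b\Big),\qquad v_n:=\kappa k_n\|x_{n+1}-x_n\|.$$

(a) *If $j\le n$, then $v_n\le(k_n/k_j)^\nu v_j+3G$.*

(b) *If $v_n=O(1)$ for $j\le n\le M-m$, then*

$$\nu\sum_{n=j}^{M-m-1}\frac{v_n^2}{k_n}\le v_j^2+\kappa\Delta+O(m^{-1/2}).$$

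*Proof.* Write $k:=k_n$, $u_n:=\|x_{n+1}-x_n\|$, and $d:=\lambda_n-\lambda_{n-1}=1/(\kappa\omega k(k+1))$. A hat denotes the value in round $n$ minus the value in round $n-1$.

(a) Nonexpansivity gives

$$\begin{aligned}
\|\hat y^{(i)}\|&\le(1+L^{(i)}\lambda_{n-1})\|\hat\xi^{(i)}\|+dG^{(i)},\\
\|\hat x^{(i)}\|&\le(1+\rho L^{(i)}\lambda_{n-1})\|\hat\xi^{(i)}\|+\rho dG^{(i)}.
\end{aligned}\tag{2.2}$$

For both algorithms, it follows that $u_n\le\exp(L\omega\lambda_{n-1})(u_{n-1}+\omega dG)$. Since $L\omega\lambda_{n-1}\le(1-\nu)/(k+1)$ and $\exp(1/(k+1))\le(k+1)/k$, we obtain

$$v_n\le\Big(\frac k{k+1}\Big)^\nu v_{n-1}+\frac Gk .$$

Divide by $k^\nu$, sum, and use $\sum_{l\ge k}l^{-1-\nu}\le3k^{-\nu}$.

(b) Let $j<n\le M-m$. By (2.2), $\|\hat\xi^{(i)}\|$ and $\|\hat y^{(i)}\|$ are at most $u_{n-1}+O(k^{-2})=O(k^{-1})$. Lemma 2.2(a) gives $\|y_n^{(i)}-\xi_n^{(i)}\|=O(k^{-1/2})$. Therefore,

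$$\langle g_n^{(i)},\hat y^{(i)}\rangle=f^{(i)}(y_n^{(i)})-f^{(i)}(y_{n-1}^{(i)})+O(k^{-3/2}).\tag{2.3}$$

Firm nonexpansivity gives $\|\hat y^{(i)}\|^2\le\langle\hat y^{(i)},\hat\xi^{(i)}-\lambda_{n-1}\hat g^{(i)}\rangle-d\langle g_n^{(i)},\hat y^{(i)}\rangle$, and hence

$$\|\hat y^{(i)}\|^2\le(1+L^{(i)}\lambda_{n-1})^2\|\hat\xi^{(i)}\|^2-2d\langle g_n^{(i)},\hat y^{(i)}\rangle.\tag{2.4}$$

Moreover, $\|\hat x^{(i)}\|^2\le\alpha\|\hat\xi^{(i)}\|^2+\rho\|\hat y^{(i)}\|^2$. Telescoping or averaging this inequality gives

$$u_n^2\le u_{n-1}^2+\omega\sum_i\big(\|\hat y^{(i)}\|^2-\|\hat\xi^{(i)}\|^2\big).$$

Put $F_n:=\sum_if^{(i)}(y_n^{(i)})$. From (2.3) and (2.4),

$$u_n^2\le\Big(1+\frac{2(1-\nu)}{k+1}\Big)u_{n-1}^2-\frac{2(F_n-F_{n-1})}{\kappa k(k+1)}+O(k^{-7/2}).$$

Multiply by $\kappa^2k(k+1)$. With $E_n:=(1+1/k_n)v_n^2+2\kappa F_n$, the result implies

$$E_n\le E_{n-1}-2\nu\,\frac{v_{n-1}^2}{k_{n-1}}+O(k_n^{-3/2}).$$

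Sum over $n$ and use $F_n=f(x_n)+O(k_n^{-1/2})$, which follows from Lemma 2.2(a). □

We now prove Theorem 2.1. Take $\kappa=4L$ and $b=0$, so that $\nu=3/4$ and $v_n=R(x_n,\lambda_n)$.

Summing Lemma 2.2(c) over $n<M/2$ gives $\sum_{n<M/2}\|x_{n+1}-x_n\|^2=O(1)$. Thus $v_j=O(M^{1/2})$ for some $j<M/2$. Lemma 2.3(a) then gives $v_n=O(1)$ whenever $m\le k_n\le M^{1/3}$.

On this range, Lemma 2.3(b) gives $\sum v_n^2/k_n=O(1)$, while $\sum1/k_n\ge(\log M)/7$ for large $M$. This proves Item (a). Since $\lambda_{n_*}=O(M^{-1/6})$, Item (b) follows from Lemma 2.2. □

## 3 Optimal Method for the Convergence Condition and Its Complexity Analysis

Fix one of the two definitions of $S_\lambda$. The finite-accuracy version of (1.1) is the following.

**Problem 3.1.** Given $0<\delta\le\epsilon$, find $x\in X$ and $\lambda\in(0,\delta]$ with $R(x,\lambda)\le\epsilon$.

By Lemma 2.2, a solution has $\mathrm{Gap}(x)\le D\epsilon+O(\sqrt\delta)$ and $\mathrm{Feas}(x)=O(\sqrt\delta)$. Suppose that $K=1$, that $T^{(1)}$ is the resolvent of a monotone operator $A$, and that the projection is inactive. Then Problem 3.1 asks for an approximate zero of $\nabla f+\lambda^{-1}A$, that is, an approximate KKT point with a freely chosen large multiplier.

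A *first-order method* knows $X$, the sets $X^{(i)}$, and all constants. In one *round*, it may evaluate each $T^{(i)}$, $f^{(i)}$, and $\nabla f^{(i)}$ once, at adaptively and possibly randomly chosen points. It may be centralized.

**Algorithm 3.1.**

Step 0. Choose $w_0\in X$ and set $m:=\lceil\epsilon^{-2}\delta^{-1}\rceil$ and

$$M:=\big\lceil(m+1)\epsilon^{-1}\exp\big(4L\Delta\epsilon^{-2}+\epsilon^{-3/2}\big)\big\rceil.$$

Step 1. Perform $\lceil2DM/\epsilon\rceil$ Halpern iterations $w_{j+1}:=(w_0+(j+1)S_0w_j)/(j+2)$. Let $x_0$ be the last point.

Step 2. For $n=0,\dots,M-m$, compute $x_{n+1}:=S_{\lambda_n}x_n$ with

$$\lambda_n:=\frac1{2L\omega}\Big(\frac1{M-n}-\frac1M\Big).$$

Return $(x_n,\lambda_n)$ as soon as $n\ge1$ and $R(x_n,\lambda_n)\le\epsilon$.

Algorithm 3.1 uses the same communication pattern as $S_\lambda$.

**Theorem 3.1.** *Fix $K,\alpha,D,G,L,\Delta$. The following hold as $\epsilon\to0$, uniformly in $\delta\in(0,\epsilon]$.*

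(a) *Under Assumption 1.1, Algorithm 3.1 solves Problem 3.1 within $\delta^{-1}\exp((4+o(1))L\Delta/\epsilon^2)$ rounds.*

(b) *Let $\dim H=\infty$ and $\Delta<GD$. Suppose that a first-order method solves Problem 3.1 in $n$ rounds, with probability at least $1/2$, for every system satisfying Assumption 1.1. Then*

$$n\ge\delta^{-1}\exp\big((4-o(1))L\Delta/\epsilon^2\big).$$

(c) *If $\Delta<GD$, the same lower bound holds for a deterministic method that does so in $\mathbb R^{4n+5}$.*

The condition $\Delta<GD$ says only that the bound on the oscillation is stronger than the one implied by the other constants.

All our lower bounds use *one active user*. We take $X^{(i)}:=X$ for all $i$, $(f^{(1)},T^{(1)}):=(f,T)$, and $(f^{(i)},T^{(i)}):=(0,P_X)$ for $i>1$. If $x\in X$ and $y:=T(x-\lambda\nabla f(x))\in X$, both algorithms satisfy

$$S_\lambda x=x+\omega(y-x),\qquad R(x,\lambda)=\|x-y\|/\lambda.\tag{3.1}$$

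### 3.1 Proof of Theorem 3.1

(a) The mapping $S_0$ is nonexpansive and fixes $C$. Lieder [10] proved that the Halpern iterates of a nonexpansive mapping $S$ with a fixed point $p$ satisfy $\|w_j-Sw_j\|\le2\|w_0-p\|/(j+1)$. Hence $\|x_0-S_0x_0\|\le\epsilon/M$.

Apply Lemma 2.3 with $\kappa=2L$ and $b=1/M$. Since $\lambda_0=0$, we have $v_0\le2L\epsilon$. Thus $v_n=O(1)$ for all $n$, and

$$\sum_{n=0}^{M-m-1}\frac{v_n^2}{k_n}\le4L\Delta+O(\epsilon).$$

For $n\ge1$ and small $\epsilon$, we have $0<\lambda_n\le\delta$ and $R(x_n,\lambda_n)=v_n/(1-k_n/M)$. If $R(x_n,\lambda_n)>\epsilon$ whenever $m<k_n\le\epsilon M$, the sum is at least

$$(1-\epsilon)^2\epsilon^2\log\frac{\epsilon M}{m+1}\ge(1-\epsilon)^2(4L\Delta+\epsilon^{1/2}).$$

This is impossible for small $\epsilon$. The algorithm therefore succeeds within $O(M/\epsilon)$ rounds.

(b) We use a product of two mappings. The first forces $\lambda$ to be exponentially small. The second makes small fixed point residuals expensive.

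Write $H=\mathbb R\oplus H_1\oplus H_2$ with $H_1,H_2$ infinite-dimensional. Put $r:=\sqrt\epsilon$, and let $B_1,B_2$ be the closed balls of radius $r$ about $0$ in $H_1,H_2$. Fix $\ell\in(\Delta/G,D)$ and put

$$g:=\frac{\Delta-Lr^2/2}{\ell},\qquad Z:=[0,\ell]\times B_1,\qquad X:=Z\times B_2,$$

$$W(h,y):=gh+\frac L2\|y\|^2,\qquad f(h,y,s):=-W(h,y).$$

For small $\epsilon$, the diameter bound and (A3) hold.

*The first mapping.* In every infinite-dimensional normed space, the unit sphere is a Lipschitz retract of the closed unit ball [2]. Hence there is a $(\Lambda/r)$-Lipschitz mapping $Q\colon B_1\to H_1$, with $\Lambda$ independent of $r$, such that $\|Q(y)\|=1$ everywhere and $Q(y)=y/r$ when $\|y\|=r$. Put

$$\theta:=\epsilon(1+\epsilon^{1/4}),\qquad a:=\frac{4(L-\Lambda\theta/r)}{\theta^2}=\frac{(4-o(1))L}{\epsilon^2}.$$

For $u=(h,y)\in Z$, define

$$\mu(u):=2\delta\exp\big(a(W(u)-g\ell)\big),\qquad A(u):=\mu(u)\big(\nabla W(u)+\theta(0,Q(y))\big).$$

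Along a segment in $Z$ with direction $e=(e_h,e_y)$, the function $\langle A,e\rangle$ is Lipschitz. With $w:=\langle\nabla W,e\rangle$, its derivative is almost everywhere at least

$$\mu\big[aw^2-a\theta|w|\|e_y\|+(L-\Lambda\theta/r)\|e_y\|^2\big]=\mu a\big(|w|-\theta\|e_y\|/2\big)^2\ge0 .$$

Thus $A$ is monotone and continuous on $Z$, so its sum with the normal cone $N_Z$ is maximal monotone [14]. The resolvent $T_1:=(\mathrm{Id}+A+N_Z)^{-1}$ is therefore everywhere defined and firmly nonexpansive, with values in $Z$ [1]. It has a fixed point because $Z$ is bounded, closed, and convex [5].

We claim that $u\in Z$, $0<\lambda\le\delta$, and $\|u-T_1(u+\lambda\nabla W(u))\|\le\epsilon\lambda$ imply

$$\lambda\le\lambda_*:=4\delta\exp\big(-a(\Delta-Lr^2)\big).\tag{3.2}$$

Let $(h,y):=T_1(u+\lambda\nabla W(u))$, $\mu:=\mu(h,y)$, and $\epsilon':=(1+L\epsilon)\epsilon$. The resolvent equation gives $(n_h,n_y)\in N_Z(h,y)$ with

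$$|(\mu-\lambda)g+n_h|\le\epsilon'\lambda,\qquad\|(\mu-\lambda)Ly+\mu\theta Q(y)+n_y\|\le\epsilon'\lambda.\tag{3.3}$$

If $h=\ell$, then $\mu\ge2\lambda$ and $n_h\ge0$. This contradicts the first inequality for small $\epsilon$.

If $0<h<\ell$, then $n_h=0$ and $|\mu-\lambda|\le\epsilon'\lambda/g$. The vector $n_y$ is a nonnegative multiple of $Q(y)$. Hence the norm in (3.3) is at least

$$\mu\theta-|\mu-\lambda|Lr\ge\lambda\big(\theta-O(\epsilon^{3/2})\big)>\epsilon'\lambda,$$

which is again a contradiction.

Therefore $h=0$ and $n_h\le0$. The first inequality gives $\lambda\le2\mu\le\lambda_*$, which proves (3.2).

*The second mapping.* We use a shift, as in fixed point lower bounds [13], and hide it by a random frame, as in [4, 16]. Put

$$J:=2n+2,\qquad c:=r/\sqrt J,\qquad\sigma:=c/(4J),\qquad q:=1-1/(4J).$$

Let $e_1,\dots,e_J$ be a uniformly random orthonormal frame in a $d$-dimensional subspace of $H_2$. With $t_+:=\max\{t,0\}$, define

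$$V(s):=P_{B_2}\Big(ce_1+q\sum_{j<J}\big(\langle P_{B_2}s,e_j\rangle-\sigma\big)_+e_{j+1}\Big),\qquad T_2:=\frac{\mathrm{Id}+V}2 .$$

The mapping $V$ is a $q$-contraction. Its fixed point is $p=\sum_jp_je_j$, where $p_1=c$ and $p_{j+1}=q(p_j-\sigma)_+$. Indeed, each step of this recursion loses at most $c/(2J)$, so $c/2\le p_j\le c$ and $p\in B_2$. The mapping $T_2$ is firmly nonexpansive, maps $B_2$ into itself, and satisfies

$$\|s-T_2s\|\ge\|s-p\|/(8J).\tag{3.4}$$

Hence $T:=T_1\times T_2$ satisfies (A2), and (3.1) applies.

Let $s_t$ be the $H_2$-component of the $t$-th query to $T$, and let $s_{n+1}\in B_2$ be that of the output. Consider a modified run in which the $t$-th answer uses only the terms $j<t$ in the definition of $V$. In this run, $s_t$ depends only on $e_1,\dots,e_{t-1}$ and the method's randomness. Therefore

$$\mathbb E\langle P_{B_2}s_t,e_j\rangle^2\le r^2/(d-J)\qquad(j\ge t).$$

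For large $d$, Chebyshev's inequality and a union bound show that, with probability at least $3/4$, all these inner products have absolute value at most $\sigma$. On that event the modified run is the true run, and

$$\|s_{n+1}-p\|\ge(c/2-\sigma)\sqrt{J-n}\ge r/6 .$$

With positive probability, this event occurs and the method also succeeds. Then (3.1), (3.2), and (3.4) give $r/(48J)\le\epsilon\lambda_*$, which is the asserted bound.

(c) Given a deterministic method on $\mathbb R\oplus\mathbb R^{2n+2}\oplus\mathbb R^{2n+2}$, we simulate it on the systems from (b). We build a linear isometry $U$ into $H$ that acts blockwise and is the identity on $\mathbb R$.

At a query $z$, extend $U$ so that $Uz$ is defined, and evaluate $TUz$. Then extend $U$ so that its range contains $TUz$, and answer $U^*TUz$. Do the same for $z=x-\lambda\nabla(f\circ U)(x)$, where $(x,\lambda)$ is the output; this last step serves only to define $U$. Each of these $n+1$ steps uses at most two dimensions in each block. Complete $U$ arbitrarily.

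The mapping $U^*TU$ is firmly nonexpansive and maps $U^{-1}X$ into itself. Its fixed points lie in that set, and one exists by Brouwer's theorem. So the method succeeds on the system $(f\circ U,U^*TU)$. The residual of $(x,\lambda)$ for this system equals that of $(Ux,\lambda)$ for $(f,T)$. The proof of (b) now applies. □

## 4 Worst-Case Examples

We now show that the behavior in Theorem 2.1 is forced for the gap itself. The results hold for every $K\ge1$ and $\alpha\in[0,1)$, and for both Algorithms 2.1 and 2.2. All constants in this section are absolute.

**Theorem 4.1.** *There is $c>0$ with the following property. Let $(\lambda_n)\subset(0,1]$ be nonincreasing.*

(a) *If $\dim H=\infty$, there are $x_0$ and a system satisfying Assumption 1.1, with $D=8$, $G=L=1$, and a concave quadratic $f$, such that*

$$\mathrm{Gap}(x_n)\ge c\quad\text{and}\quad R(x_n,\lambda_n)\ge c\qquad\text{for all }n.$$

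(b) *If $H=\mathbb R^N$ with $N$ sufficiently large, the same holds for all $n$ with $\sum_{j\le n}\lambda_j\le e^{cN}$.*

For $\lambda_n=1/(n+1)$, Item (b) gives a number of unsuccessful iterations that is doubly exponential in $N$. By Theorem 2.1, harmonic step sizes in the opposite order have a guarantee independent of $N$.

**Theorem 4.2.** *There is $c>0$ such that, for every sufficiently large $M$, there are $x_0\in\mathbb R^5$ and a system satisfying Assumption 1.1, with $D=20$ and $G=L=1$, for which every sequence $(\lambda_n)\subset[0,1]$ gives*

$$\min_{n\le M}\mathrm{Gap}(x_n)\ge\frac c{\sqrt{\log M}} .$$

This system does not depend on the step sizes, so adaptive rules are covered as well.

Both proofs use one active user and the following extension principle.

**Lemma 4.3.** *Let $X$ be a closed ball. Suppose that a family of pairs $(z,y)$ satisfies $2y-z\in X$ and $\|y-y'\|^2\le\langle y-y',z-z'\rangle$ for any two pairs. Then there is a firmly nonexpansive $T\colon H\to H$ with $\mathrm{Fix}(T)\subset X$ and $Tz=y$ for each pair.*

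*Proof.* The mapping $z\mapsto2y-z$ is well defined and nonexpansive. Kirszbraun's theorem [5] extends it to a nonexpansive $V\colon H\to H$. Take $T:=(\mathrm{Id}+P_XV)/2$. □

### 4.1 Proof of Theorem 4.1

*A curve that does not return.* Let $\mathsf P$ be a probability measure on $[1,2]$. Regard $H_0:=L^2(\mathsf P;\mathbb C)$ as a real Hilbert space, and let $\gamma(\sigma)$ be the function $t\mapsto e^{\mathrm it\sigma}$. Then

$$\|\gamma\|=1,\qquad\gamma\perp\dot\gamma,\qquad1\le\|\dot\gamma\|\le2,\qquad\|\ddot\gamma\|\le4,$$

$$\|\dot\gamma(\sigma+s)-\dot\gamma(\sigma'+s)\|\le2\|\gamma(\sigma)-\gamma(\sigma')\|.$$

Moreover, $\langle\dot\gamma(\sigma),\dot\gamma(\sigma')\rangle\ge0$ if $|\sigma-\sigma'|\le1/2$. We need a constant $c_0>0$ with

$$\|\gamma(\sigma)-\gamma(\sigma')\|^2=2\int\big(1-\cos t(\sigma-\sigma')\big)\,d\mathsf P(t)\ge c_0\qquad(1/2\le|\sigma-\sigma'|\le\Lambda).\tag{4.1}$$

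For (a), Lebesgue measure gives (4.1) with $\Lambda=\infty$. For (b), use the empirical measure of $\lfloor N/4\rfloor$ independent uniform samples. The function in (4.1) is 4-Lipschitz in $\sigma-\sigma'$. Hoeffding's inequality on a grid of small constant mesh therefore shows that some sample satisfies (4.1) with a smaller $c_0$ and $\Lambda=e^{c'N}$, where $c'>0$.

Identify $H_0\times H_0$ with a subspace of $H$, and let $\Pi$ be the projection onto its second factor. Let $X$ be the ball of radius 4 about $0$. For a small constant $\theta>0$, put $f(x):=-\theta^2\|\Pi x\|^2/2$.

*The trajectory.* Starting from $t_0:=1+16\theta^2$ and $\sigma_0:=0$, define

$$l_n:=\theta^2\lambda_nt_n,\qquad r_n:=t_n+l_n,\qquad\mu_n:=(r_n-1)/8,$$

$$t_{n+1}:=t_n+\omega(l_n-\mu_n),\qquad\sigma_{n+1}:=\sigma_n+\omega\theta\mu_n .$$

We have $8(\mu_n-l_n)=t_n-1-7l_n$ and $t_{n+1}-1-7l_n=(8-\omega)(\mu_n-l_n)$. By induction, $\mu_n\ge l_n>0$, and the sequences $t_n,l_n,r_n,\mu_n$ are nonincreasing. Consequently,

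$$1\le t_n\le r_n\le1+18\theta^2,\qquad\sigma_{n+1}\le1+\sum_{j\le n}\lambda_j .$$

In case (b), we keep only the indices in the statement. For small $c$, they satisfy $\sigma_{n+1}\le\Lambda$.

Put $\gamma_n:=\gamma(\sigma_n)$, and let $\tau_n$ be the average of $\dot\gamma$ over $[\sigma_n,\sigma_{n+1}]$. Define

$$x_n:=(\gamma_n,t_n\gamma_n),\qquad z_n:=x_n-\lambda_n\nabla f(x_n)=(\gamma_n,r_n\gamma_n),$$

$$\nu_n:=(0,\gamma_n)-\theta(\tau_n,t_{n+1}\tau_n),\qquad y_n:=z_n-\mu_n\nu_n,\qquad p_n:=\big(\dot\gamma(\sigma_n),(1+\theta/2)\gamma_n\big).$$

Substitution gives $x_{n+1}=x_n+\omega(y_n-x_n)$. We check the hypothesis of Lemma 4.3 for the pairs $(z_n,y_n)$ and $(p_n,p_n)$. All the required points lie in $X$.

*Two points of the trajectory.* Let $j<n$, $d:=\mu_j-\mu_n\ge0$, and $e:=\|\gamma_j-\gamma_n\|$. Then $r_j-r_n=8d$ and $0\le t_j-t_n\le8d$. The identity $t_{n+1}=(1-\omega)t_n+\omega(r_n-\mu_n)$ gives $|t_{j+1}-t_{n+1}|\le8d$. Also, $\|\tau_j-\tau_n\|\le2e+4\theta d$. Hence

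$$\|z_j-z_n\|=O(e+d),\qquad\nu_j-\nu_n=(0,\gamma_j-\gamma_n)+O(\theta(e+d)).$$

For small $\theta$, it follows that

$$\langle\nu_j-\nu_n,z_j-z_n\rangle\ge e^2-O(\theta)(e^2+d^2)\ge e^2/2-d^2 .$$

If $\sigma_n-\sigma_j\le1/2$, then $\langle\tau_j,\gamma_n-\gamma_j\rangle\ge0$. Otherwise, (4.1) shows that this product is at least $-2e\ge-O(e^2)$. In either case,

$$\langle\nu_j,z_j-z_n\rangle=8d+\frac{r_ne^2}2+\theta(1+t_{j+1}r_n)\langle\tau_j,\gamma_n-\gamma_j\rangle+O(\theta d)\ge7d .$$

Put $b:=\mu_j\nu_j-\mu_n\nu_n=d\nu_j+\mu_n(\nu_j-\nu_n)$. Since $\mu_n=O(\theta^2)$,

$$\langle b,z_j-z_n\rangle\ge6d^2+\mu_ne^2/2\ge3d^2+O(\mu_n^2)(e^2+d^2)\ge\|b\|^2 .$$

This is the required inequality for $(z_j,y_j)$ and $(z_n,y_n)$.

*The fixed points.* Let $j,n$ be arbitrary and put $e:=\|\gamma_j-\gamma_n\|$. Using $\tau_n=\dot\gamma(\sigma_n)+O(\theta^3)$, we find

$$\langle(0,\gamma_n),z_n-p_j\rangle\ge\frac{e^2-\theta}2,\qquad\langle(\tau_n,t_{n+1}\tau_n),p_j-z_n\rangle\ge1-O(e+\theta^3).$$

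Thus $\langle\nu_n,z_n-p_j\rangle\ge\theta/2-O(\theta^2)\ge\mu_n\|\nu_n\|^2$. This is the required inequality for $(z_n,y_n)$ and $(p_j,p_j)$.

Lemma 4.3 now provides $T$. By (3.1), the algorithm generates $(x_n)$, and every $p_n$ belongs to $C$. Finally,

$$\mathrm{Gap}(x_n)\ge\theta^2t_n(1+\theta/2-t_n)\ge\theta^3/4,\qquad R(x_n,\lambda_n)\ge\theta\mu_n\|\tau_n\|/\lambda_n\ge\theta^3/2 .\qquad\square$$

### 4.2 Proof of Theorem 4.2

Write points of $\mathbb R^5$ as $(s,u)$, where $s\in\mathbb C$ and $u=(\zeta,h)\in\mathbb C\times\mathbb R$. We first fix a small constant $\eta>0$, then take a large even integer $k$ and put $\theta:=k^{-1/2}$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ do not depend on $\eta$ or $k$. Here $\Theta(t)$ denotes a number between two positive constant multiples of $t$.

In the example, $\zeta$ rotates at a speed of order $\theta$, whatever the step sizes. The variable $s$ lags behind it, and the lag keeps the gap positive.

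*The mapping.* For $h>0$, put $w(u):=|\zeta|/h$, $\Phi(u):=w^k|\zeta|^2/(k+2)$, and

$$A(u):=\nabla\Phi(u)-\theta w^k(\mathrm i\zeta,0)=w^k\Big((1-\mathrm i\theta)\zeta,\ -\frac k{k+2}w^2h\Big).$$

For $\zeta\ne0$ and a direction $e=((a+\mathrm ib)\zeta,(a-d)h)$, differentiation gives

$$\langle A'(u)e,e\rangle=w^k|\zeta|^2\Big[\frac2{k+2}\Big(a+\frac{kd}2\Big)^2+\frac k2d^2-\theta kdb+b^2\Big]\ge0 .$$

Thus $A$ is monotone on $\{h>0\}$. The same formula with $\theta=0$ shows that $\Phi$ is convex. The balance $\theta^2k=1$ is of the type found in the sector inequality for power nonlinearities [11]. Note also that $\langle A(u),u\rangle=2\Phi(u)\ge0$.

Let $X$ be the ball of radius 10 about $0$, and let $\mathcal U$ be the convex set $\{h>0,\ w\le1,\ \|u\|\le3\}$. Lemma 4.3 provides $T$ with

$$T(s,u+A(u))=(s,u),\qquad T(s,0)=(s,0)\qquad(|s|\le2,\ u\in\mathcal U).$$

*The objective.* Fix a smooth $\psi\colon\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Define $\chi$ by $\chi(1)=0$ and $\chi'=-\theta^{3/2}+(1+\theta^{3/2})\psi$. Put $\gamma:=\zeta/|\zeta|$ and

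$$\Omega:=\{|s|\le1,\ h>0,\ 1/2\le\|u\|\le3,\ 1/4\le w\le1\}.$$

Near $\Omega$, let

$$f(s,u):=\eta\Big(-\log w(u)+\chi(\|u\|)+\frac{\eta\theta}2|s-\gamma|^2\Big).$$

Extend $f$ by multiplying by a fixed smooth cutoff compactly supported in $\{\zeta\ne0,\ h>0\}$. Its first and second derivatives are $O(\eta)$, so we may take $G=L=1$. Start with $s_0=0$, $\|u_0\|=1$, and $w(u_0)=1/2$.

*One step.* Let $(s,u)\in\Omega$, $l:=\eta\lambda$, and $q:=\nabla\log w(u)=(\gamma/|\zeta|,-1/h)$. The gradient step sends $u$ to

$$z=(\zeta_z,h_z)=u+l\Big(q-\chi'(\|u\|)\frac u{\|u\|}+\beta(\mathrm i\gamma,0)\Big),$$

where $\beta=O(\eta\theta)$ is real. The vectors $q$, $u$, and $(\mathrm i\gamma,0)$ are mutually orthogonal, and $\|q\|=\Theta(1)$. Hence $\|z\|^2=(\|u\|-l\chi')^2+O(l^2)$. Since $\chi'=1$ when $\|u\|\ge2$, we have $\|z\|\le3$. Also, $w(z)\le w(u)+O(l)$.

By the intermediate value theorem, some $\bar w\in(0,1)$ satisfies, with $m:=\bar w^k$,

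$$\bar w\,\frac{|1+(1-\mathrm i\theta)m|}{1-\frac k{k+2}m\bar w^2}=w(z).$$

Define

$$y=(\zeta_y,h_y):=\Big(\frac{\zeta_z}{1+(1-\mathrm i\theta)m},\ \frac{h_z}{1-\frac k{k+2}m\bar w^2}\Big).$$

Then $w(y)=\bar w$ and $y+A(y)=z$. Thus $\|y\|\le\|z\|$ and $y\in\mathcal U$. By (3.1), the next iterate is

$$u^+=u+\omega(y-u)\in\mathcal U,\qquad s^+=s+\eta\theta\omega l(\gamma-s).$$

We have $m^{1/k}(1+m)\le w(z)\le1+O(\eta)$, which forces $m=O(\eta)$ for large $k$. Hence $\|y-u\|=O(l+m)=O(\eta)$.

We need three estimates. First,

$$\langle q,z-u\rangle=l\|q\|^2,\qquad\langle q,A(y)\rangle=m\Big(1+\frac k{k+2}w(u)^2+O(\eta+\theta)\Big).$$

Taylor's formula therefore gives

$$\log w(u^+)-\log w(u)=\omega\big(\Theta(l)-\Theta(m)\big).\tag{4.2}$$

Second, $\zeta_z/\zeta$ has real part $1+O(l)$ and imaginary part $O(\eta\theta l)$. Thus $\zeta_y/\zeta$ has real part $1+O(\eta)$ and imaginary part $\theta(\Theta(m)+O(\eta l))$. The argument $\vartheta$ of $\zeta$, lifted to $\mathbb R$, satisfies

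$$\vartheta^+-\vartheta=\omega\theta\big(\Theta(m)+O(\eta l)\big).\tag{4.3}$$

Third, $\Phi(y)$ and $\theta m|\langle\mathrm i\zeta_y,\zeta\rangle|$ are both $O(\theta^2m)$. Convexity of $\Phi$, together with $\langle\nabla\Phi(y),y\rangle=2\Phi(y)$, gives

$$\omega\langle A(y),u\rangle\le\omega\big(\Phi(u)-\Phi(y)\big)+O(\omega\theta^2m)\le\Phi(u)-\Phi(u^+)+O(\omega\theta^2m).$$

Put $E(u):=\|u\|^2-2\Phi(u)$, which equals $\|u\|^2+O(\theta^2)$ on $\mathcal U$. From $\|u^+\|^2\ge\|u\|^2+2\omega\langle u,y-u\rangle$, we obtain

$$E(u^+)\ge E(u)+\omega l\theta^{3/2}-O(\omega\theta^2m)\qquad\text{if }\|u\|\le1.\tag{4.4}$$

*The iterates stay in $\Omega$.* Let $n\le(5/4)^k$, and suppose that $x_0,\dots,x_{n-1}\in\Omega$. For $j\le n$, put $P_j:=\sum_{j\le t<n}\omega l_t$ and $Q_j:=\sum_{j\le t<n}\omega m_t$. Summing (4.2) gives

$$Q_j=\Theta(P_j)+O(1).\tag{4.5}$$

We already know that $|s_n|\le1$ and $u_n\in\mathcal U$. It remains to bound $w(u_n)$ and $\|u_n\|$ from below.

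Let $j\le n$ be the last index with $w(u_j)\ge1/2$. If $j<n$, step $j$ changes $\log w$ by $O(\eta)$. Every later step has $w(z)\le3/4$, and so $m\le(3/4)^k$. By (4.2), these later steps lower $\log w$ by at most $O((15/16)^k)$ in total. Hence $w(u_n)\ge1/4$.

Next, let $j\le n$ be the last index with $\|u_j\|\ge1$. If $j<n$, then $\|u_{j+1}\|\ge1-O(\eta)$. By (4.4) and (4.5),

$$E(u_n)-E(u_{j+1})\ge\theta^{3/2}P_{j+1}-O(\theta^2Q_{j+1})\ge-O(\theta^2).$$

Hence $\|u_n\|\ge1/2$. By induction, $x_n\in\Omega$ for all $n\le(5/4)^k$.

*The gap.* By (4.3) and (4.5), there are constants $c_1>0$ and $c_2\ge1$ with

$$c_1\theta P_j-O(\theta)\le\vartheta_n-\vartheta_j\le c_2\theta P_j+O(\theta).\tag{4.6}$$

The recursion for $s$ gives $s_n=\sum_{j<n}\pi_j\gamma_j$, where

$$\pi_j:=\eta\theta\omega l_j\prod_{j<t<n}(1-\eta\theta\omega l_t),\qquad\sum_{j<n}\pi_j\le\min\{1,\eta\theta P_0\}.$$

If $\theta P_0\le1$, then $|s_n|\le\eta$, so $|\gamma_n-s_n|\ge1/2$.

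Otherwise, consider the indices $j$ with $1/(2c_2)\le\theta P_j\le1/c_2$. For each of them, $\pi_j\ge\eta\theta\omega l_j/2$, and (4.6) places $\vartheta_n-\vartheta_j$ between a positive constant and 2. The sum of $\theta\omega l_j$ over these indices is at least $1/(2c_2)-\theta\eta$. Therefore, for a constant $c_3>0$,

$$|\gamma_n-s_n|\ge1-\langle s_n,\gamma_n\rangle\ge\sum_{j<n}\pi_j\big(1-\cos(\vartheta_n-\vartheta_j)\big)\ge c_3\eta .$$

For small $\eta$, this lower bound holds in both cases.

The point $p:=(s_n+(\gamma_n-s_n)/|\gamma_n-s_n|,\,0)$ belongs to $C$. Consequently, for large $k$,

$$\mathrm{Gap}(x_n)\ge\eta^2\theta|\gamma_n-s_n|+\eta\chi'(\|u_n\|)\|u_n\|\ge c_3\eta^3\theta-3\eta\theta^{3/2}\ge\frac{c_3\eta^3}{2\sqrt k}.$$

Take $k$ to be the least even integer with $(5/4)^k\ge M$. □

## 5 Conclusion

We studied incremental and broadcast methods for nonconvex objectives with Lipschitz gradients over bounded fixed point sets of firmly nonexpansive mappings. Reversing the harmonic step sizes makes the ratio in the convergence condition of [8] small at a selected iterate, with no further hypothesis on the data. For these methods, the resulting order $1/\sqrt{\log M}$ of the gap is the best that step sizes in $[0,1]$ can guarantee, while nonincreasing step sizes give no dimension-free guarantee. A variant with a Halpern initialization is optimal for the ratio among all first-order methods in infinite dimensions, including the leading constant in the exponent, when $\Delta<GD$.

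Our examples use general firmly nonexpansive mappings. We do not know whether the incremental method is equally slow when every $T^{(i)}$ is a metric projection.
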